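\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Sym}{\mathrm{Sym}}

\begin{document}

\title{Driver sets on arbitrary graphs\\
with arbitrary non-zero weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a simple, undirected graph on $n$ vertices and let $\Sym_0(G)$ consist of the real symmetric matrices with zero diagonal whose non-zero entries correspond to the edges of $G$. We call a set $S$ of vertices a strong driver set if inputs at the vertices of $S$ control the system $\dot{\mathbf x}=X\mathbf x+B_S\mathbf u$ for every $X\in\Sym_0(G)$. Maks determined the strong driver sets of minimum size for paths and cycles.

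We characterize the strong driver sets of all sizes for all graphs. They are the sets that meet every fort inducing a subgraph without isolated vertices and every fort inducing a subgraph with a zero-sum flow. This can be tested in linear time if $G$ is bipartite, and in time $O(k^2 14^k n)$ for any $G$ if $|S|=k$.

Without such restrictions the test is coNP-complete, already for planar graphs of maximum degree three. Under the exponential time hypothesis the dependence on $k$ cannot be made subexponential. Deciding whether there is a strong driver set of at most a given size is $\Sigma_2^p$-complete.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple, undirected graph with $V=\{1,\ldots,n\}$. For a non-empty set $S\subseteq V$ let $B_S$ be the matrix whose columns are the unit vectors $\mathbf e_i$ with $i\in S$. We consider the systems
\[
\dot{\mathbf x}=X\mathbf x+B_S\mathbf u
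\]
in which $X$ is real and symmetric and, for $i\neq j$, the entry $x_{ij}$ is non-zero exactly when $\{i,j\}\in E$. These matrices form the family $\Sym(G)$. Those with zero diagonal, i.e., the weighted adjacency matrices of $G$, form the family $\Sym_0(G)$.

Monshizadeh, Zhang and Camlibel \cite{MZC} showed that $(X,B_S)$ is controllable for every $X\in\Sym(G)$ if and only if $S$ is a zero forcing set. Maks \cite{Maks} raised the corresponding question for $\Sym_0(G)$. We call $S$ a \textit{strong driver set} if $(X,B_S)$ is controllable for every $X\in\Sym_0(G)$. In the terminology of \cite{Maks}, such a set is of \textit{type I} if it is a zero forcing set and of \textit{type II} otherwise. Maks answered the question for one driver on the path $P_n$ and for two drivers on the cycle $C_n$. The sets of type II are $\{2\}$ and $\{n-1\}$ on $P_n$ for even $n\geq4$, and the pairs at distance two on $C_n$ for odd $n\geq5$.

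For general graphs the closest result that we know is due to Trefois and Delvenne \cite[Theorem 5.5]{TD}, who do not require $x_{ij}=x_{ji}$. For zero diagonal it says that the system is controllable for all non-zero weights, symmetric or not, if and only if $S$ is both a loop forcing set and a skew forcing set (see section 2). This is a sufficient condition for $S$ to be a strong driver set. It is far from necessary: in Example \ref{triangles} two drivers suffice, while the condition asks for a number of drivers that grows linearly with $n$. Sufficient conditions for networks with prescribed equalities between the weights are given in \cite{Jia}.

In this paper we answer Maks's question for every graph and every number of drivers, and we determine the complexity of the answer.

\begin{itemize}
\item A set is a strong driver set if and only if it meets all forts of two kinds, both defined in terms of the graph alone (Theorem \ref{main}). If $G$ is bipartite or $G-S$ is a forest, this reduces to the two forcing conditions. We obtain explicit lists of the strong driver sets of all sizes on paths and cycles, and of all graphs that need one driver only.

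\item A set of $k$ vertices in an arbitrary graph can be tested in time $O(k^2 14^k n)$ (Theorem \ref{algorithm}). Under the exponential time hypothesis no test runs in time $2^{o(k)}n^{O(1)}$.

\item The test is coNP-complete for planar graphs of maximum degree three. It is also coNP-complete for graphs of maximum degree three that become bipartite when one edge is deleted (Theorem \ref{conp}). So, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time forcing process characterizes the strong driver sets, in contrast to the settings of \cite{MZC} and \cite{TD}.

\item Deciding whether there is a strong driver set of size at most $k$ is $\Sigma_2^p$-complete for planar graphs of maximum degree three when $k$ is part of the input (Theorem \ref{sigma}). For each fixed $k$ it takes linear time.
\end{itemize}

Section 2 collects known facts about forts, forcing and flows. The characterization is proved in section 3 and made explicit for paths, cycles and single drivers in section 4. Section 5 contains the algorithms and section 6 the hardness results.

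\section{Preliminaries and notations}

\subsection{Controllability}

The support of a vector $\mathbf v$ is the set $\{i: v_i\neq0\}$. A real symmetric matrix has real eigenvalues and real bases for its eigenspaces. Hence the Popov-Belevitch-Hautus (PBH) test takes the following form: for $X\in\Sym_0(G)$, the pair $(X,B_S)$ is controllable if and only if $S$ meets the support of every real eigenvector of $X$. We write $D_0(G)$ for the minimum size of a strong driver set.

\subsection{Forts and forcing}

The subgraph induced by $F\subseteq V$ is denoted by $G[F]$. A leaf is a vertex of degree one.

\begin{definition}
A non-empty set $F\subseteq V$ is a fort if no vertex outside $F$ has exactly one neighbour in $F$. It is a skew fort if no vertex of $G$ has exactly one neighbour in $F$. A fort $F$ is resonant if $G[F]$ has no isolated vertex.
\end{definition}

Forts were introduced by Fast and Hicks \cite{FH}. Colour the vertices of $S$ black and all others white, and consider three rules.
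\begin{itemize}
\item \textit{Ordinary rule.} A black vertex $u$ with exactly one white neighbour $v$ turns $v$ black. We say that $u$ forces $v$ and write $u\to v$.
\item \textit{Loop rule} (cf.\ \cite{Barioli}). The ordinary rule applies, and in addition a white vertex without white neighbours turns black.
\item \textit{Skew rule} \cite{IMA}. A vertex of either colour with exactly one white neighbour turns that neighbour black.
\end{itemize}
The set $S$ is a zero forcing, loop forcing or skew forcing set if the respective rule eventually turns all vertices black. Each process can be run in time $O(n+|E|)$ by keeping count of the white neighbours of every vertex. The next lemma is standard.

\begin{lemma}\label{forcing}
If a resonant fort is disjoint from $S$, then the loop rule never turns one of its vertices black. The set $S$ is a loop forcing set if and only if it meets every resonant fort. Both statements also hold for the skew rule and skew forts.
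\end{lemma}

\begin{proof}
Suppose that the resonant fort $F$ is entirely white. A black vertex with a neighbour in $F$ has two such neighbours, and every vertex of $F$ has a white neighbour. So the next step leaves $F$ white. Conversely, if the process stops while some vertices are white, then these form a resonant fort, because neither part of the rule applies. For the skew rule, note that a white skew fort admits no force into it, and that a non-empty final white set is a skew fort.
\end{proof}

\subsection{Zero-sum flows}

Let $H$ be a graph and $K$ a field. A \textit{zero-sum flow} on $H$ over $K$ is a map $f:E(H)\to K\setminus\{0\}$ such that, at every vertex, the values on the incident edges add up to zero. A graph without edges has the empty flow. Let $b(H)$ be the number of bipartite components of $H$, isolated vertices included. An edge $e$ is \textit{critical} if $b(H-e)>b(H)$. For instance, the edges of an odd cycle and the bridges of a bipartite graph are critical, while an even cycle has no critical edge.

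We use the theorem of DeVos, Li, Lu, Luo, Zhang and Zhang \cite[Theorem 1.1]{DeVos} that a signed graph with a nowhere-zero integer flow has one with all values in $\{\pm1,\ldots,\pm10\}$. If all edges are negative and all half-edges point away from their ends, then the nowhere-zero flows of the signed graph are its zero-sum flows (cf.\ \cite{ADHJM}). The equivalence of (1) and (2) below is due to Akbari, Ghareghani, Khosrovshahi and Mahmoody \cite{AGKM}.

\begin{lemma}\label{flows}
The following statements about a graph $H$ are equivalent.
\begin{enumerate}
\item[(1)] $H$ has no critical edge.
\item[(2)] $H$ has a zero-sum flow over $\mathbb R$.
\item[(3)] $H$ has a zero-sum flow over $\mathbb Z_{11}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q$ be the vertex-edge incidence matrix of $H$, with entries $0$ and $1$, over a field of characteristic different from $2$. Its left kernel consists of the vectors $\mathbf g$ with $g_i+g_j=0$ for every edge $\{i,j\}$. Such a vector vanishes on the non-bipartite components and has one free parameter on each bipartite component. Hence $Q$ has rank $|V(H)|-b(H)$.

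Thus $e$ is critical if and only if its column is not in the span of the other columns, i.e., if and only if every solution of $Qf=0$ has $f(e)=0$. So each of (2) and (3) implies (1).

If (1) holds, then the kernel of $Q$ over $\mathbb Q$ lies in none of the coordinate hyperplanes, hence not in their union. After clearing denominators we get an integer zero-sum flow, which proves (2). By the theorem just quoted there is one with values in $\{\pm1,\ldots,\pm10\}$, and reduction modulo $11$ gives (3).
\end{proof}

\section{Strong driver sets on arbitrary graphs}

\begin{definition}
A fort $F$ is singular if $G[F]$ has no critical edge.
\end{definition}

A fort that is an independent set is singular. Every singular fort is a skew fort, because a graph with a zero-sum flow has no vertex of degree one.

The supports of the null vectors of the matrices in $\Sym(G)$ are exactly the forts; see \cite[Proposition 2.4]{HL} and the references given there. The following proposition is the counterpart for $\Sym_0(G)$, where the answer depends on the eigenvalue. We treat the edges leaving the fort as in that result. Rescaling the components so that they share an eigenvalue is an idea from \cite{Maks}.

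\begin{proposition}\label{supports}
Let $F\subseteq V$ be non-empty and $\lambda\in\mathbb R$. There exist $X\in\Sym_0(G)$ and a real vector $\mathbf v$ with support $F$ such that $X\mathbf v=\lambda\mathbf v$ if and only if
\begin{enumerate}
\item[(1)] $\lambda\neq0$ and $F$ is a resonant fort, or
\item[(2)] $\lambda=0$ and $F$ is a singular fort.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $X$ and $\mathbf v$ exist. For every vertex $i$ we have
\begin{equation}\label{row}
\sum_{j\in F,\ \{i,j\}\in E}x_{ij}v_j=\lambda v_i ,
\end{equation}
and all terms on the left are non-zero. If $i\notin F$, the right side is zero, so the sum cannot have exactly one term. Hence $F$ is a fort. If $\lambda\neq0$ and $i\in F$, the sum cannot be empty, so $F$ is resonant. If $\lambda=0$, we multiply (\ref{row}) by $v_i$ and see that $f(\{i,j\})=x_{ij}v_iv_j$ is a zero-sum flow on $G[F]$. Then $F$ is singular by Lemma \ref{flows}.

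For the converse we put $v_i=0$ outside $F$, and we first define $\mathbf v$ and the weights on $G[F]$. In case (1) each component $C$ of $G[F]$ has an edge. By the Perron-Frobenius theorem its adjacency matrix has a positive eigenvector with an eigenvalue $\rho_C>0$. We take this eigenvector as the restriction of $\mathbf v$ to $C$ and give every edge of $C$ the weight $\lambda/\rho_C$. In case (2) we put $v_i=1$ on $F$ and take the values of a real zero-sum flow on $G[F]$ as weights. In both cases (\ref{row}) holds for all $i\in F$, whatever the remaining weights are.

Now let $i\notin F$ have the neighbours $j_1,\ldots,j_d$ in $F$, with $d\neq0$. Then $d\geq2$, and we give the edges $\{i,j_1\},\ldots,\{i,j_d\}$ the weights
\[
\frac1{v_{j_1}},\ \ldots,\ \frac1{v_{j_{d-1}}},\ -\frac{d-1}{v_{j_d}} .
\]
These are non-zero and make (\ref{row}) hold at $i$. No edge receives two weights, since each of these edges has only one end outside $F$. Finally, the edges with no end in $F$ get the weight $1$.
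\end{proof}

\begin{theorem}\label{main}
For every graph $G$ and every non-empty $S\subseteq V$ the following statements are equivalent.
\begin{enumerate}
\item[(1)] $S$ is a strong driver set.
\item[(2)] $S$ meets every resonant fort and every singular fort.
\item[(3)] $S$ is a loop forcing set, and $G[F]$ has a critical edge for every fort $F$ disjoint from $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the PBH test, (1) says that $S$ meets the support of every real eigenvector of every $X\in\Sym_0(G)$. By Proposition \ref{supports} these supports are the resonant and the singular forts. This gives the equivalence with (2), and Lemma \ref{forcing} gives the equivalence of (2) and (3).
\end{proof}

\begin{corollary}\label{bipartite}
Suppose that $G$ is bipartite or that $G-S$ is a forest. Then $S$ is a strong driver set if and only if it is both a loop forcing set and a skew forcing set. This can be tested in time $O(n+|E|)$.
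\end{corollary}

\begin{proof}
Singular forts are skew forts. So it suffices to show that every skew fort $F$ disjoint from $S$ contains a singular fort. If $G-S$ is a forest, then $G[F]$ is a forest without leaves, so $F$ is independent and hence singular. If $G$ is bipartite, choose a colour class $V_1$ that meets $F$. The vertices in $V_1$ have no neighbours in $F\cap V_1$. All other vertices have the same neighbours in $F\cap V_1$ as in $F$. Hence $F\cap V_1$ is an independent fort.
\end{proof}

For other graphs the symmetry of the weights can reduce the number of drivers drastically.

\begin{example}\label{triangles}
Take disjoint triangles $\{a_i,b_i,c_i\}$, $i=1,\ldots,r$. For each $i<r$ add a vertex $p_i$ adjacent to $b_i$ and $a_{i+1}$ and a vertex $q_i$ adjacent to $c_i$ and $b_{i+1}$, and attach one leaf to each of $p_i$ and $q_i$. The resulting graph has $7r-4$ vertices.

The set $\{a_1,b_1\}$ is a loop forcing set. Indeed, for $i=1,2,\ldots$ in turn we have $a_i\to c_i$ and, if $i<r$, also $b_i\to p_i$ and $c_i\to q_i$; then the two leaves turn black, and $p_i\to a_{i+1}$, $q_i\to b_{i+1}$.

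A skew fort $F$ contains no $p_i$ or $q_i$, as these are adjacent to leaves. Therefore $F$ contains each triangle entirely or not at all. It cannot consist of leaves only, so $G[F]$ has a triangle as a component. Thus there are no singular forts, and $\{a_1,b_1\}$ is a strong driver set.

On the other hand, the $i$-th triangle together with the leaves at those of $p_{i-1},q_{i-1},p_i,q_i$ that exist is a skew fort. These forts are disjoint for odd $i$. So every skew forcing set, and in particular every zero forcing set, has at least $r/2$ elements.
\end{example}

\section{Path graphs, cycle graphs and single drivers}

We need one observation about the skew rule. Suppose that a component of the subgraph induced by the white vertices is a path $u_1,\ldots,u_{2r}$. Then the forces $u_1\to u_2$, $u_3\to u_4,\ldots$, followed by the same forces from the other end, turn the whole path black.

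On $P_n$ and $C_n$ we call the components of $G-S$ the \textit{gaps} of $S$. The length of a gap is its number of vertices.

\begin{theorem}\label{paths}
Let $G$ be $P_n$ or $C_n$ and let $S$ be a non-empty set that is not a zero forcing set. Then $S$ is a strong driver set if and only if it has a gap of length one and a gap of even length.
\end{theorem}

\begin{proof}
Two adjacent vertices form a zero forcing set, and so does an end of $P_n$. Hence every vertex of $S$ has two neighbours, both outside $S$. If no gap has length one, then $V\setminus S$ is a resonant fort. If all gaps have odd length, then the first, third, fifth, \ldots\ vertices of all gaps together form an independent fort. In either case $S$ is not a strong driver set.

Conversely, a gap of length one turns black under the loop rule, and a gap of even length turns black under the skew rule. In both processes there are then two adjacent black vertices, and the ordinary rule completes the colouring. Corollary \ref{bipartite} applies.
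\end{proof}

The gaps of $\{i\}$ in $P_n$ have lengths $i-1$ and $n-i$. Those of a pair at distance $d$ in $C_n$ have lengths $d-1$ and $n-d-1$. So the lists of \cite{Maks} are special cases of Theorem \ref{paths}.

Next we determine all graphs with $D_0(G)=1$. For $m\geq2$ and
\[
J=\{j_1<\cdots<j_r\}\subseteq\{1,\ldots,m-1\}
\]
let $T(m,J)$ be the path $v_1,\ldots,v_m$ with one extra leaf attached to $v_j$ for each $j\in J$. The set $J$ may be empty. We put $j_{r+1}=m+1$.

\begin{theorem}\label{single}
Let $n\geq2$. The set $\{s\}$ is a strong driver set for $G$ if and only if $(G,s)$ is isomorphic to a pair $(T(m,J),v_1)$ in which $j_{h+1}-j_h$ is odd for $h=1,\ldots,r$. Up to isomorphism there are exactly $2^{\lfloor n/2\rfloor-1}$ such pairs on $n$ vertices, and all but one are of type II.
\end{theorem}

\begin{proof}
Let $\{s\}$ be a strong driver set. Every component of $G$ is a resonant or a singular fort, so $G$ is connected. Put $v_1=s$. Suppose that we have found an induced path $v_1,\ldots,v_i$ with the following property: if $U$ consists of this path and the leaves of $G$ adjacent to it, then no vertex of $U$ other than $v_i$ has a neighbour in $W=V\setminus U$. This holds for $i=1$.

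Assume $W\neq\emptyset$. An isolated vertex of $G[W]$ would be a leaf adjacent to $v_i$, and would thus belong to $U$. So $G[W]$ has no isolated vertices, and by Theorem \ref{main} the set $W$ is not a fort. Hence $v_i$ has exactly one neighbour $v_{i+1}$ in $W$, and the longer path has the same property.

The construction ends with $W=\emptyset$. If the last vertex of the path carries an extra leaf, we append that leaf to the path. Two leaves different from $s$ with a common neighbour would form a singular fort. It follows that $(G,s)$ is of the form $(T(m,J),v_1)$.

In every $T(m,J)$ the set $\{v_1\}$ is a loop forcing set: once $v_i$ is black, its extra leaf (if any) turns black, and then $v_i\to v_{i+1}$. For $h=1,\ldots,r$ consider the segment of the vertices $v_i$ with $j_h<i<j_{h+1}$. If it has an odd number of vertices, take its first, third, \ldots\ vertices, the extra leaf at $v_{j_h}$ and, if $h<r$, the extra leaf at $v_{j_{h+1}}$. This is an independent fort avoiding $v_1$.

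If all these segments have an even number of vertices, then $\{v_1\}$ is a skew forcing set. Indeed, the extra leaves force the vertices $v_j$ with $j\in J$. The segments then turn black by the observation above, and the vertices before $v_{j_1}$ are forced from $v_1$. Finally each $v_j$ with $j\in J$ forces its leaf. With Corollary \ref{bipartite} this proves the first statement.

For $J=\emptyset$ we get an end of $P_n$, which is the only pair of type I. For $J\neq\emptyset$ write $j_{h+1}-j_h=2a_h-1$. Then $a_h\geq1$, $a_r\geq2$ and
\[
n=m+r=j_1-1+2(a_1+\cdots+a_r).
\]
Since $j_r\leq m-2$, the vertex $v_m$ is the unique vertex farthest from $v_1$, so the isomorphism class determines $m$ and $J$. The pairs with $J\neq\emptyset$ therefore correspond to the compositions of the integers $a\leq n/2$ with last part at least $2$. There are $2^{a-2}$ of these for each $a\geq2$, and $1+\sum_{a=2}^{\lfloor n/2\rfloor}2^{a-2}=2^{\lfloor n/2\rfloor-1}$.
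\end{proof}

\section{Small driver sets}

The two conditions in part (3) of Theorem \ref{main} work well together: the first one supplies an ordering of the vertices along which the second one can be checked. The next lemma is the known bound of the pathwidth by the loop forcing number \cite{Barioli}, in the form that we need.

\begin{lemma}\label{order}
Let $S$ be a loop forcing set of size $k$. Order the vertices as $v_1,\ldots,v_n$, first those of $S$ and then the others as they turn black. For every $i$, at most $k$ of the vertices $v_1,\ldots,v_i$ have a neighbour among $v_{i+1},\ldots,v_n$. In particular $|E|\leq kn$, and $G$ has pathwidth at most $k$.
\end{lemma}

\begin{proof}
The claim is clear for $i\leq k$. After that we count the black vertices with a white neighbour. In a step $u\to v$ the vertex $u$ leaves this set and only $v$ can enter it. When a vertex without white neighbours turns black, no vertex enters. So the count never exceeds $k$.

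Consequently each vertex has at most $k$ earlier neighbours. The sets consisting of $v_i$ and the earlier vertices with a neighbour in $\{v_i,\ldots,v_n\}$ form a path decomposition of width at most $k$.
\end{proof}

We now search for a singular fort by dynamic programming. A similar bookkeeping of neighbours is used for ordinary forts in \cite{HL}. The additional point here is that, by Lemma \ref{flows}, the flow can be taken in a field of fixed size.\footnote{A proof of Bouchet's 6-flow conjecture has recently been announced \cite{Bouchet}. With it, $\mathbb Z_{11}$ can be replaced by $\mathbb Z_7$ and the base $14$ by $10$. We do not use this.}

\begin{theorem}\label{algorithm}
Given a graph $G$ on $n$ vertices and a set $S$ of $k\geq1$ vertices, one can decide in time $O(k^2 14^k n)$ whether $S$ is a strong driver set.
\end{theorem}

\begin{proof}
If $|E|>kn$, or if $S$ is not a loop forcing set, the answer is no. Otherwise we must decide whether there are a fort $F\subseteq V\setminus S$ and a zero-sum flow on $G[F]$ over $\mathbb Z_{11}$.

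We go through the ordering of Lemma \ref{order}. At stage $i$ we open $v_i$, process the edges from $v_i$ to earlier vertices, and close every open vertex whose edges have all been processed. At most $k+1$ vertices are open at any time.

A partial solution specifies which of the vertices opened so far lie in $F$, and assigns a non-zero element of $\mathbb Z_{11}$ to each processed edge inside $F$. It must avoid $S$ and satisfy the flow or fort condition at every closed vertex. For each open vertex we record one of $14$ states:
\begin{itemize}
\item for a vertex in $F$, the sum in $\mathbb Z_{11}$ of the values on its processed edges inside $F$;
\item for a vertex outside $F$, whether the number of its processed edges into $F$ is $0$, $1$ or at least $2$.
\end{itemize}
One further bit records whether any vertex has been put in $F$. We maintain the table of all records of partial solutions, which has at most $2\cdot14^{k+1}$ entries.

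When a vertex is opened, it is placed outside $F$ with count $0$ or, if it is not in $S$, inside $F$ with sum $0$; the latter choice sets the bit. For an edge with both ends in $F$ we add the same non-zero element to both sums, in all ten possible ways. For an edge with one end in $F$ we raise the count of the other end. An edge with no end in $F$ changes nothing. When a vertex is closed, we keep the records in which it has sum $0$ or a count different from $1$, and we erase its state.

By induction the table is correct after each operation. So a singular fort disjoint from $S$ exists if and only if the final table contains a record whose bit is set. There are at most $(k+2)n$ operations, and each takes time $O(k14^k)$.
\end{proof}

\begin{corollary}\label{fixed}
For each fixed $k$ one can decide in linear time whether $D_0(G)\leq k$. On each class of graphs of bounded treewidth, $D_0(G)$ can be computed in linear time.
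\end{corollary}

\begin{proof}
The left kernel in the proof of Lemma \ref{flows} has a basis with entries in $\{-1,0,1\}$. Applying this to $H-e$, we see that $e$ is critical in $H$ if and only if there is a map $g:V(H)\to\{-1,0,1\}$ for which $e$ is the only edge $\{i,j\}$ with $g(i)+g(j)\neq0$. Hence part (2) of Theorem \ref{main} is a monadic second-order property of $S$.

The minimum size of a set with a fixed property of this kind can be computed in linear time from a tree decomposition of bounded width \cite{ALS}. For fixed $k$, a linear-time algorithm either finds a decomposition of width at most $k$ or reports that none exists \cite{Bod}. This proves the second statement. It also proves the first, because $D_0(G)>k$ by Lemma \ref{order} when no such decomposition exists.
\end{proof}

Parameterized algorithms for the forcing processes themselves can be found in \cite{Scheffler}.

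\section{Graphs of maximum degree three}

Paths and cycles are the connected graphs of maximum degree at most two. We show that degree three already allows the singular forts to encode an arbitrary Boolean formula.

We use the following \textit{gates}, in which certain vertices are designated as \textit{ports}.
\[
\begin{tabular}{|l|l|l|}
\hline
Gate & Graph & Ports \\ \hline
node & one vertex & that vertex \\ \hline
claw & $K_{1,3}$ & the three leaves \\ \hline
square & $C_4$ & all four vertices \\ \hline
hexagon & the cycle $h_1h_2\cdots h_6$ & $h_1,h_4$ \\ \hline
dumbbell & the cycles $a_1a_2a_3a_4$ and $b_1b_2b_3b_4$ & $a_2,a_3,b_2,b_3$ \\
 & and the edge $\{a_1,b_1\}$ & \\ \hline
\end{tabular}
\]
A \textit{wire} between two ports $u$ and $u'$ is a path $u,s,w,s',u'$ with three new vertices. A \textit{circuit} is a disjoint union of gates together with wires, such that each node is an end of one, two or three wires and each other port is an end of exactly one. A circuit has maximum degree at most three. In a circuit, $S$ always denotes the set of the vertices $s$ and $s'$ of all wires.

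Given $F\subseteq V\setminus S$, we write $[u]=1$ if $u\in F$ and $[u]=0$ otherwise.

\begin{lemma}\label{gates}
In a circuit, a non-empty set $F\subseteq V\setminus S$ is a singular fort if and only if the following conditions hold.
\begin{enumerate}
\item[(1)] On each wire, $[u]=[w]=[u']$.
\item[(2)] In each claw, $F$ does not contain the centre and does not contain exactly one leaf.
\item[(3)] On each square, each hexagon and each of the two cycles of a dumbbell, $[\,\cdot\,]$ is constant on both colour classes.
\item[(4)] In each dumbbell, $[a_3]\leq[b_2]$ and $[b_3]\leq[a_2]$.
\item[(5)] In each dumbbell, $[a_3][b_3]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first check that (1)--(4) say that no vertex has exactly one neighbour in $F$. Nodes and the vertices $w$ have all their neighbours in $S$ and give no condition. The vertices of $S$ give (1), and the vertices of the claws give (2). A cycle vertex other than $a_1$ and $b_1$ has exactly two neighbours outside $S$, and requires both or neither of them to lie in $F$. These requirements amount to (3). Given (3), the vertex $b_1$ has $2[b_2]+[a_3]$ neighbours in $F$, and this differs from $1$ exactly when $[a_3]\leq[b_2]$. The vertex $a_1$ gives the other inequality. So (1)--(4) describe the skew forts disjoint from $S$.

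Assume (1)--(4). If (5) fails for some dumbbell, then all eight of its vertices lie in $F$. They form a component of $G[F]$ in which the edge $\{a_1,b_1\}$ is critical. If (5) holds, then $G[F]$ contains none of the edges $\{a_1,b_1\}$. Each of its components is then a single vertex or an even cycle, so it has no critical edge.
\end{proof}

Let $\varphi$ be a formula in conjunctive normal form in the variables $x_1,\ldots,x_p$ and $y_1,\ldots,y_q$, where $p\geq1$ and $q\geq0$. We assume that every variable occurs and that every clause has three literals, not necessarily distinct.

We regard the literals $x_i,\bar x_i,y_i,\bar y_i$ as separate unknowns with values in $\{0,1\}$. We add two unknowns $t,t'$ and one unknown $z_j$ for each clause. Let $R(\alpha,\beta,\gamma)$ stand for $\alpha+\beta+\gamma\neq1$, and consider the system
\begin{equation}\label{system}
\begin{array}{ll}
t=t', & \\
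x_i\leq t,\quad \bar x_i\leq t',\quad x_i\bar x_i=0 & (1\leq i\leq p),\\
R(y_i,t,t),\quad R(\bar y_i,t,t) & (1\leq i\leq q),\\
R(t_j,\ell_1,z_j),\quad R(z_j,\ell_2,\ell_3) & (\text{clause $j$ is }\ell_1\vee\ell_2\vee\ell_3).
\end{array}
\end{equation}
Here $t_j$ denotes $t'$ if all literals of clause $j$ are negated variables, and $t$ otherwise.

\begin{lemma}\label{formula}
Let $\eta$ be a truth assignment to $y_1,\ldots,y_q$. Then $\eta$ extends to an assignment satisfying $\varphi$ if and only if (\ref{system}) has a non-zero solution in which every literal $y_i$ or $\bar y_i$ that is false under $\eta$ has the value $0$.
\end{lemma}

\begin{proof}
Given a satisfying extension, give the literals their truth values and put $t=t'=1$ and $z_j=\max(\ell_2,\ell_3)$. This solves (\ref{system}).

Conversely, take a solution as in the statement. If $t=0$, then the second and third lines make all literals zero, and $R(z_j,0,0)$ gives $z_j=0$. Since the solution is non-zero, we must have $t=t'=1$. If the three literals of clause $j$ were all zero, we would get $z_j=0$, and $R(t_j,\ell_1,z_j)$ would fail. So every clause has a literal of value $1$. The literals of value $1$ are consistent with each other and with $\eta$, so $\eta$ has an extension that makes all of them true.
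\end{proof}

We turn (\ref{system}) into a circuit $G_\varphi$. For each $i\leq p$ take a dumbbell and label its ports $a_3,b_2,b_3,a_2$ by $x_i,t,\bar x_i,t'$, respectively. For each $i\leq q$ take a hexagon and label $h_1$ by $y_i$ and $h_4$ by $\bar y_i$. For each condition $R$ take a claw and label its leaves by the three arguments. Wire every labelled port to a new node, which gets the same label. For each unknown, join the nodes with that label into a chain by wires. Finally wire an end node of the chain of $t$ to an end node of the chain of $t'$. The size of $G_\varphi$ is linear in the number of clauses.

There is also a planar version $G'_\varphi$. All gates are outerplanar, so we can draw them below a horizontal line with their ports on that line. Draw the wires as arcs above the line, with at most one crossing for each pair and no three arcs through an interior point. Replace each crossing by a square, attach the two loose ends of each arc to opposite vertices of the square, and make every resulting piece of an arc into a wire. This gives a planar circuit in polynomial time. By Lemma \ref{gates}(3), a square transmits two values independently and imposes no other condition.

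It follows from Lemma \ref{gates} that, in both circuits, the singular forts disjoint from $S$ correspond bijectively to the non-zero solutions of (\ref{system}). In the $i$-th hexagon the vertices $h_1,h_3,h_5$ carry the value of $y_i$, and $h_2,h_4,h_6$ carry the value of $\bar y_i$.

A \textit{selection} is a set $Y$ consisting of one of the vertices $h_2,h_3,h_5,h_6$ from each hexagon. Let $\eta_Y$ be the assignment under which the literals carried by the vertices of $Y$ are false. Every assignment to $y_1,\ldots,y_q$ arises in this way. For $q=0$ the only selection is the empty set.

\begin{proposition}\label{circuit}
Let $Y$ be a selection in $G_\varphi$ or in $G'_\varphi$. Then $S\cup Y$ is a strong driver set if and only if no extension of $\eta_Y$ satisfies $\varphi$.
\end{proposition}

\begin{proof}
We show that $S\cup Y$ is a loop forcing set. The middle vertices $w$ of the wires turn black at once, after which the vertices of $S$ force all ports. In a claw a leaf forces the centre. In a dumbbell we have $a_2\to a_1$, $a_3\to a_4$, $b_2\to b_1$ and $b_3\to b_4$. In a hexagon we may assume by symmetry that $h_2\in Y$, and then $h_2\to h_3$, $h_1\to h_6$ and $h_4\to h_5$.

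By Theorem \ref{main}, the set $S\cup Y$ therefore fails to be a strong driver set exactly when some singular fort avoids it. Such forts correspond to the solutions described in Lemma \ref{formula} for $\eta=\eta_Y$.
\end{proof}

\begin{theorem}\label{conp}
Deciding whether a given set is a strong driver set is coNP-complete. It remains so for each of the following classes:
\begin{enumerate}
\item[(1)] planar graphs of maximum degree three;
\item[(2)] graphs of maximum degree three that can be made bipartite by deleting one edge.
\end{enumerate}
Under the exponential time hypothesis, no algorithm decides the problem in time $2^{o(k)}n^{O(1)}$, where $k$ is the size of the set, even for graphs of maximum degree three.
\end{theorem}

\begin{proof}
A resonant or singular fort that avoids the given set can be verified in polynomial time, so the problem is in coNP. Now take $q=0$. By Proposition \ref{circuit}, $S$ is a strong driver set for $G'_\varphi$ if and only if $\varphi$ is unsatisfiable. This proves (1).

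For (2) we use that 3-satisfiability remains NP-complete when in each clause either no variable or every variable is negated \cite[problem LO2]{GJ}. In $G_\varphi$, call the labels $t$, $x_i$ and the $z_j$ of the unnegated clauses \textit{left}, and call the other labels \textit{right}. The three leaves of each claw are on the same side. In each dumbbell the left ports $a_3,b_2$ lie in one colour class and the right ports $a_2,b_3$ in the other. All wires have even length, and only the wire between $t$ and $t'$ joins different sides. After one edge of this wire has been deleted, the division into left and right extends to a proper 2-colouring.

Finally, the exponential time hypothesis implies that 3-satisfiability with $m$ clauses cannot be decided in time $2^{o(m)}$ \cite{IPZ}. The circuit $G_\varphi$ has $O(m)$ vertices, and the last statement follows.
\end{proof}

To treat the minimum number of drivers, we need a way to make the set $S$ of a circuit compulsory. An \textit{anchor} is the tree on nine vertices with the edges
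\[
rc,\quad cc',\quad cc'',\quad rd,\quad dd',\quad d'e',\quad dd'',\quad d''e''.
\]
We attach an anchor to a vertex $s$ by adding the edge $rs$. The set $\{c',c''\}$ is then a singular fort and $\{d',e',d'',e''\}$ is a resonant fort, so every strong driver set has at least two vertices in the anchor.

On the other hand, if $c'$ and $e'$ are black, then both the loop rule and the skew rule turn the whole anchor and $s$ black. Both processes begin with $c'\to c$ and $e'\to d'\to d$. Under the loop rule $c''$ now turns black, and we continue with
\[
c\to r,\quad d\to d'',\quad d''\to e'',\quad r\to s.
\]
Under the skew rule we continue with
\[
e''\to d'',\quad d''\to e'',\quad d\to r,\quad c\to c'',\quad r\to s.
\]

\begin{theorem}\label{sigma}
Given a graph $G$ and an integer $k$, it is $\Sigma_2^p$-complete to decide whether $D_0(G)\leq k$. This remains true for planar graphs of maximum degree three.
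\end{theorem}

\begin{proof}
Membership in $\Sigma_2^p$ follows from Theorem \ref{main}. It is $\Sigma_2^p$-complete to decide, for a formula $\varphi$ as above, whether some assignment to $y_1,\ldots,y_q$ has no satisfying extension \cite{Stockmeyer,Wrathall}. By Proposition \ref{circuit} this holds if and only if $S\cup Y$ is a strong driver set for $G'_\varphi$ for some selection $Y$.

Attach an anchor to every vertex of $S$ in $G'_\varphi$. These vertices had degree two, so the resulting graph $G^*$ is planar and has maximum degree three. Put $k=2|S|+q$. We show that $D_0(G^*)\leq k$ if and only if a selection as above exists.

Suppose that $S\cup Y$ is a strong driver set for $G'_\varphi$. Let $S^*$ consist of $Y$ and the vertices $c'$ and $e'$ of all anchors, so that $|S^*|=k$. Suppose that $F$ is a resonant or singular fort of $G^*$ disjoint from $S^*$. By Lemma \ref{forcing} and the forces listed above, $F$ avoids all anchors and all of $S$. Then $F$ is a fort of the same kind in $G'_\varphi$ and is disjoint from $S\cup Y$, a contradiction. Hence $S^*$ is a strong driver set for $G^*$.

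Conversely, let $S^*$ be a strong driver set for $G^*$ with $|S^*|\leq k$. In each hexagon the set $\{h_2,h_3,h_5,h_6\}$ is a resonant fort. Together with the two forts in each anchor, this gives $k$ disjoint forts that $S^*$ has to meet. So $S^*$ consists of a selection $Y$ and of vertices in the anchors.

Let $F$ be a resonant or singular fort of $G'_\varphi$ disjoint from $S\cup Y$. No vertex of an anchor has a neighbour in $F$, so $F$ is a fort of the same kind in $G^*$. It is disjoint from $S^*$, which is impossible. By Theorem \ref{main}, $S\cup Y$ is a strong driver set for $G'_\varphi$.
\end{proof}

\end{document}
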